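\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\PP}{\mathbb P}
\newcommand{\BP}{\mathbb B}
\newcommand{\Id}{{\rm I}}
\newcommand{\iu}{{\bf i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{{\rm trace}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\wh}{\widehat}
\newcommand{\dbar}{\bar\partial}

\title{Lossless scalings for structured singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard upper bound for the structured singular value $\mu$ minimizes the norm of a scaled matrix. For complex full blocks, it is guaranteed to be exact only when there are at most three of them. We show that the gap can be closed by scaling $k$ copies of the matrix jointly. For at most five complex full blocks, the infimum of the $k$th singular value of the scaled copies is an upper bound that converges to $\mu$ as $k\to\infty$. The relative error tends to zero uniformly in the matrix and its size. For $S$ nonrepeated real scalars and $F$ complex full blocks, the corresponding eigenvalue test is lossless if and only if $2S+F\le5$. For an arbitrary number $F$ of complex full blocks, restricting the copies to an explicit subspace gives a linear matrix inequality that is accurate to within a factor $1+\eps$. The number of copies in this result is very large, but it depends only on $F$ and $\eps$. These results provide global optimality criteria for lower bounds computed by local methods.
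\end{abstract}

\section{Introduction}

The structured singular value (SSV), or $\mu$-value, of a matrix $M$ is the reciprocal of the norm of the smallest block diagonal perturbation $\Delta$ that makes $\Id-M\Delta$ singular \cite{D82,PD93}. It is the basic measure of robust stability and performance for linear systems, and its computation is NP hard in general \cite{BYDM94}. Lower bounds are obtained by local optimization. Guglielmi, Rehman, and Kressner \cite{GRK17} do this by integrating a gradient system on a manifold of perturbations. They point out that no criterion is at hand to decide whether the computed extremizer is global, so that one has to resort to restarts.

The usual way to validate a lower bound is to compare it with the upper bound obtained by scaling \cite{D82,FTD91}. For $S$ scalar blocks and $F$ complex full blocks, that bound equals the SSV if
\begin{equation}\label{eq:three}
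2S+F\le3 .
\end{equation}
For all other numbers of blocks it can be strictly larger \cite{PD93,MSF97}, and the ratio is unbounded \cite{T00}. For real matrices, equality persists up to five complex full blocks \cite{Tr20}, but frequency responses are complex, and for complex matrices it already fails with four. When it fails, scaling cannot confirm even a global extremizer.

There are hierarchies of upper bounds that converge to the exact value. They rest on sums of squares or moments \cite{SH06,P16}; see also \cite{Q68,GKVW16}. Their matrices are indexed by monomials, so their order grows like a power of the block sizes, with an exponent that increases along the hierarchy. The algorithms of \cite{B93,GP05} for systems of few quadratic relations run in polynomial time for fixed $F$, but they do not produce scalings.

In this paper we show that scaling becomes lossless when it is applied to several copies of $M$ at once. The $k$ copies $\Id_k\otimes M$ admit one $k\times k$ scaling matrix for each full block, and these matrices need not commute. This freedom does not improve the bound given by the largest singular value. However, a destabilizing perturbation now produces a kernel of dimension $k$, so the $k$th singular value is an upper bound as well. Our main results are the following.
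\begin{itemize}
\item For at most five complex full blocks and every complex matrix $M$,
\begin{equation}\label{eq:formula}
\mu_\BP(M)=\lim_{k\to\infty}\ \inf_{\wh D}\ \sigma_k\big(\wh D\,(\Id_k\otimes M)\,\wh D^{-1}\big).
\end{equation}
The number of copies needed for a given relative accuracy is bounded independently of $M$ and its size.
\item For $S$ nonrepeated real scalars and $F$ complex full blocks of any given sizes, the eigenvalue test behind \eqref{eq:formula} is lossless for all $M$ if and only if $2S+F\le5$. This is the counterpart of \eqref{eq:three}.
\item For any number $F$ of complex full blocks, a factor $1+\eps$ is achieved by restricting the copies to an explicit subspace. The test is one linear matrix inequality (LMI). Its order is at most $kn$ for an $n\times n$ matrix, where $k$ is bounded in terms of $F$ and $\eps$ alone. The test remains lossless when repeated real or complex scalars are added, although our bound on $k$ is then no longer uniform in $M$.
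\end{itemize}
These are structural results. The values of $k$ in our proofs are far too large for computation, and we do not provide an algorithm for the nonconvex minimization in \eqref{eq:formula}. On the other hand, every $k$ and every scaling give a rigorous bound, and $k=2$ can already improve on the classical one.

Several ideas come from earlier work. The use of a lower singular value to account for a multiple kernel goes back to the formula of Qiu et al.\ \cite{QBRDYD95} for one real full block. Copies of $M$ appear in the lifting theorem of \cite{BFKT94}. There the set of perturbations is enlarged, which raises the SSV to the classical bound, whereas we enlarge the set of scalings. Our topological step uses the method of Agrachev and Lerario \cite{AL12}, who also indicate its Hermitian version. Blekherman and Dunbar \cite{BD24} applied that method to infeasibility of three real quadratic inequalities. The two steps that we believe to be new are the conversion of the topological obstruction into an eigenvalue count for one matrix (Section~\ref{sec:quant}) and the construction of a lossless scaling from a subspace of bounded dimension (Section~\ref{sec:any}). Further sources are credited where they are used.

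\subsection{Overview of the article}

Section~\ref{sec:fw} introduces scalings of order $k$, illustrates them on a $4\times4$ matrix, and states the main theorems. It also reduces them to questions on Hermitian pencils.

Section~\ref{sec:any} treats pencils with any number of parameters. Section~\ref{sec:five} proves that an eigenvalue count suffices when $2S+F\le5$ and gives counterexamples for all larger nonrepeated structures.

Section~\ref{sec:complex} establishes the uniform bounds for complex full blocks and derives a test for global optimality.

\section{Framework}\label{sec:fw}

Let $M\in\C^{n\times n}$ and
\[
\BP=\big\{{\rm diag}(\delta_1\Id_{r_1},\ldots,\delta_S\Id_{r_S},\Delta_1,\ldots,\Delta_F):\
\delta_i\in\C\ (\mbox{or }\R),\ \Delta_j\in\C^{m_j\times m_j}\big\}.
\]
We count a complex scalar with $r_i=1$ as a full block. The structure is called \emph{nonrepeated} if all $r_i=1$, so that its $S$ scalar blocks are real. Real full blocks of size greater than one are not considered. The SSV is
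\[
\mu_\BP(M)=\frac1{\min\{\|\Delta\|:\ \Delta\in\BP,\ \det(\Id-M\Delta)=0\}},
\]
with the value $0$ if there is no such $\Delta$. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix $2$-norm. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ of Hermitian matrices are in decreasing order. We put $\lambda_j=-\infty$ if $j$ exceeds the order of the matrix.

Suppose for the moment that $S=0$, and let $\Pi_j$ be the coordinate projection onto the $j$th block. We define
\begin{equation}\label{eq:nu}
\nu_k(M)=\inf\Big\{\sigma_k\big(\wh D(\Id_k\otimes M)\wh D^{-1}\big):\
\wh D=\sum_{j=1}^F D_j\otimes\Pi_j,\ D_j\in{\rm GL}_k(\C)\Big\}.
\end{equation}
Then $\nu_1(M)$ is the classical upper bound. We will see in Section~\ref{sec:main} that $\mu_\BP(M)\le\nu_k(M)$ for every $k$.

\subsection{A motivating example}

For $a\in\R^3$, let
\begin{equation}\label{eq:pauli}
X(a)=\begin{pmatrix}a_3&a_1-\iu a_2\\ a_1+\iu a_2&-a_3\end{pmatrix},
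\qquad X(a)X(b)+X(b)X(a)=2\,a^{\rm T}b\;\Id_2 .
\end{equation}
Let $b_1,\ldots,b_4\in\R^3$ be unit vectors forming a regular tetrahedron, so that $\sum b_j=0$ and $\sum b_jb_j^{\rm T}=\frac43\Id_3$. Let $u_j,v_j$ be unit eigenvectors of $X(b_j)$ for the eigenvalues $1,-1$. The $4\times2$ matrices $U,V$ with rows $u_j^*/\sqrt2$ and $v_j^*/\sqrt2$ have orthonormal columns. We take $M=UV^*$ and four complex blocks of size one. This is an example of the type found by Morton and Doyle; see \cite[Sec.~9]{PD93}.

We have $\|M\|=1$. For diagonal $D$, the matrices $DV$ and $(DMD^{-1})DV=DU$ have the same Frobenius norm. Hence $\nu_1(M)=1$.

Now take $k=2$ and $D_j=P_j^{1/2}$, where $P_j=\Id_2-\frac13X(b_j)$. The matrix $T=\sum_{i=1}^3X(e_i)\otimes X(e_i)$ has eigenvalues $-3,1,1,1$, and
\[
\frac12\sum_jP_j\otimes u_ju_j^*=\Id_4-\frac T9,\qquad
\frac12\sum_jP_j^{-1}\otimes v_jv_j^*=\frac98\Big(\Id_4-\frac T9\Big).
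\]
The eigenvalues of the product of these two matrices are the squares of the nonzero singular values of $\wh D(\Id_2\otimes M)\wh D^{-1}$. These singular values are therefore $\sqrt2$, once, and $2\sqrt2/3$, three times. We obtain
\[
\mu_\BP(M)\le\nu_2(M)\le 0.9428\ldots<1=\nu_1(M).
\]
The scaling has increased the largest singular value, which does not enter the bound, and has decreased the next three.

\subsection{A reformulation based on Hermitian forms}

We return to a general structure and recall the multipliers of \cite{FTD91}. A \emph{multiplier} is a pair of Hermitian matrices
\[
P={\rm diag}(P_1,\ldots,P_S,p_1\Id_{m_1},\ldots,p_F\Id_{m_F}),\qquad
G={\rm diag}(G_1,\ldots,G_S,0,\ldots,0),
\]
where $P_i,G_i$ are of order $r_i$ and $G_i=0$ if $\delta_i$ is complex. The multipliers form a real vector space, whose dimension we denote by $N$. For a nonrepeated structure, $N=2S+F$. Given $t>0$, we set
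\[
H(P,G)=M^*PM-t^2P+\iu\,(GM-M^*G).
\]
The following fact is well known; see, e.g., \cite{MSF97}.

\begin{lemma}\label{lem:forms}
We have $\mu_\BP(M)\ge t$ if and only if there is $x\ne0$ such that $x^*H(P,G)x\ge0$ for all multipliers with $P\succeq0$.
\end{lemma}
\begin{proof}
By definition, $\mu_\BP(M)\ge t$ means that $tx=\Delta y$, with $y=Mx$, for some $x\ne0$ and some $\Delta\in\BP$ with $\|\Delta\|\le1$. The stated inequalities decouple into conditions on the blocks of $x$ and $y$. For a full block they read $\|y_j\|\ge t\|x_j\|$, which holds exactly when a contraction maps $y_j$ to $tx_j$. For a scalar block they read $y_iy_i^*\succeq t^2x_ix_i^*$, that is, $tx_i=\delta_iy_i$ with $|\delta_i|\le1$. For a real block they require in addition that $y_ix_i^*$ be Hermitian, that is, that $\delta_i$ can be chosen real.
\end{proof}

\subsection{Scalings of order $k$ and main results}\label{sec:main}

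\begin{definition}
A \emph{scaling of order $k$} is a pair of finite sums
\[
\wh P=\sum_lE_l\otimes P^{(l)},\qquad \wh G=\sum_lE_l\otimes G^{(l)},
\]
with Hermitian $E_l\in\C^{k\times k}$ and multipliers $(P^{(l)},G^{(l)})$, such that $\wh P\succ0$. With $\wh M=\Id_k\otimes M$, we associate to it the matrix
\[
\wh H=\wh M^*\wh P\wh M-t^2\wh P+\iu\,(\wh G\wh M-\wh M^*\wh G)=\sum_lE_l\otimes H(P^{(l)},G^{(l)}).
\]
A subspace $W\subset\C^k\otimes\C^n$ is called \emph{covering} if for every $x\in\C^n$ there is $\xi\ne0$ with $\xi\otimes x\in W$.
\end{definition}

Every subspace of codimension less than $k$ is covering, because $\C^k\otimes x$ has dimension $k$ for $x\neq 0$.

\begin{lemma}\label{lem:sound}
If $\wh H$ is negative definite on a covering subspace, then $\mu_\BP(M)<t$. In particular, $\lambda_k(\wh H)<0$ implies $\mu_\BP(M)<t$.
\end{lemma}
\begin{proof}
Suppose that $\mu_\BP(M)\ge t$ and take $x$ from Lemma~\ref{lem:forms}. For any $\xi\in\C^k$, the compressions $P,G$ of $\wh P,\wh G$ by $\xi\otimes\Id_n$ form a multiplier with $P\succeq0$. Thus $(\xi\otimes x)^*\wh H(\xi\otimes x)=x^*H(P,G)x\ge0$, and $\wh H$ is not negative definite on any covering subspace.
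\end{proof}

For $S=0$, the scalings of order $k$ are the matrices $\wh P=\wh D^*\wh D$ with $\wh D$ as in \eqref{eq:nu}. By Sylvester's law of inertia,
\begin{equation}\label{eq:sylv}
\lambda_k(\wh H)<0\quad\Longleftrightarrow\quad\sigma_k(\wh D\wh M\wh D^{-1})<t .
\end{equation}
This proves $\mu_\BP(M)\le\nu_k(M)$. Our two main theorems are converses of Lemma~\ref{lem:sound}.

\begin{theorem}\label{th:A}
Let $\BP$ be a nonrepeated structure with $S$ real scalars and $F$ complex full blocks of any sizes.
\begin{enumerate}
\item[(a)] If $2S+F\le5$ and $\mu_\BP(M)<t$, then for every sufficiently large $k$ there is a scaling of order $k$ with $\lambda_k(\wh H)<0$.
\item[(b)] For every $\eps>0$ there is $k_0(\eps)$, independent of $M$ and of the block sizes, such that for $S=0$ and $F\le5$,
\[
\mu_\BP(M)\le\nu_k(M)\le(1+\eps)\,\mu_\BP(M)\qquad\mbox{for all }k\ge k_0(\eps).
\]
\item[(c)] If $2S+F\ge6$, there is a matrix $M$ with $\mu_\BP(M)<1$ such that, for $t=1$, every scaling of every order $k$ has $\lambda_k(\wh H)\ge0$.
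\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:B}
Let $\BP$ consist of any number of real or complex scalar blocks and complex full blocks, and let $t>0$.
\begin{enumerate}
\item[(a)] If $\mu_\BP(M)<t$, there is a scaling of some order $k$ for which $\wh H$ is negative definite on a covering subspace.
\item[(b)] If $S=0$, $0<\eps\le1$, and $(1+\eps)\mu_\BP(M)\le t$, one can choose $k$ such that
\begin{equation}\label{eq:kbound}
\log_2k\le122\,F\,17^F\eta^{-F-2},\qquad \eta=\Big(\frac{\eps^2}{225F^3}\Big)^F .
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) of Theorem~\ref{th:B} is in the spirit of the known convergent hierarchies. The point of the theorem is that $n$ does not appear in \eqref{eq:kbound}.

\subsection{Overview of the proofs}\label{sec:pencil}

The converses are proved for general systems of Hermitian inequalities.

\begin{definition}
A \emph{pencil} is an affine map $H$ from a compact convex polytope $\Omega$ to the Hermitian $n\times n$ matrices, with $\|H(\omega)\|\le1$ on $\Omega$. It has \emph{margin} $\eta\in(0,1]$ if
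\begin{equation}\label{eq:margin}
\min_{\omega\in\Omega}x^*H(\omega)x\le-\eta\|x\|^2\qquad\mbox{for all }x\in\C^n .
\end{equation}
A \emph{combination of order $k$} is a finite sum $\wh H=\sum_lE_l\otimes H(\omega_l)$ with $\omega_l\in\Omega$, $E_l\succeq0$, and $\sum_lE_l=\Id_k$.
\end{definition}

We write $p=\dim\Omega$ and identify the affine hull of $\Omega$ with $\R^p$.

Suppose that $\mu_\BP(M)<t$. By Lemma~\ref{lem:forms}, every unit vector $x$ satisfies $x^*H(P,G)x<0$ for some multiplier with $P\succeq0$. After perturbing and normalizing it, we may assume $P\succ0$ and $\tr\,P=1$. By compactness, finitely many such multipliers serve all unit vectors. Let $\Omega$ be their convex hull. Then a positive multiple of $H(P,G)$ is a pencil on $\Omega$ with positive margin, and
\begin{equation}\label{eq:dim}
p\le N-1 .
\end{equation}
Each combination of this pencil is the matrix $\wh H$ of a scaling. It therefore suffices to construct combinations that are negative definite on suitable subspaces.

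\section{An arbitrary number of blocks}\label{sec:any}

In this section we prove the following result, which implies Theorem~\ref{th:B}(a).

\begin{theorem}\label{th:any}
A pencil with margin $\eta$ has a combination that is negative definite on a covering subspace and whose order $k$ satisfies
\[
\log_2k\le122\,(p+1)\,17^{p+1}\eta^{-p-3}.
\]
\end{theorem}

In \eqref{eq:margin}, the choice of $\omega$ depends on all of $x$. We first show that it need only depend on the direction of the projection of $x$ onto a subspace of bounded dimension. That direction is then encoded in the factor $\C^k$.

\subsection{Reduction to a subspace of bounded dimension}\label{sec:red}

For a Hermitian matrix $Q$, let $Q_+=\frac12\big(Q+(Q^2)^{1/2}\big)$ be its positive part.

\begin{lemma}\label{lem:fix}
Let $Q$ be an affine map from $\Omega$ to the Hermitian matrices. Suppose that there is a continuous $w:\Omega\to\C^n$ with $Q_+(\omega)w(\omega)\ne0$ for all $\omega$. Then there is a single vector $x_0$ such that $x_0^*Q(\omega)x_0>0$ for all $\omega\in\Omega$.
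\end{lemma}
\begin{proof}
For $\tau>0$, the continuous function $x=w+\tau Q_+w$ satisfies
\[
x^*Qx=w^*Qw+2\tau\|Q_+w\|^2+\tau^2w^*Q_+^3w .
\]
By compactness, this is positive on all of $\Omega$ when $\tau$ is large. Assign to $\omega$ the set of minimizers of the affine function $\omega'\mapsto x(\omega)^*Q(\omega')x(\omega)$ on $\Omega$. This set-valued map has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $\omega_0$. The vector $x_0=x(\omega_0)$ satisfies $x_0^*Q(\omega)x_0\ge x_0^*Q(\omega_0)x_0>0$ for all $\omega$.
\end{proof}

Let $q=\lfloor p/2\rfloor$. Choose a finite set ${\cal N}\subset\Omega$ such that every $H(\omega)$ is within $\eta/8$ of some $H(\omega')$ with $\omega'\in{\cal N}$. Since $H(\Omega)$ lies in the unit ball of a real normed space of dimension at most $p+1$, the volume bound for separated sets allows us to take $|{\cal N}|\le(17/\eta)^{p+1}$.

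For each $\omega'\in{\cal N}$, take orthonormal eigenvectors of $H(\omega')$ for its $\min(q,n)$ largest eigenvalues. Let $V\subset\C^n$ be the span of all these vectors, or any line if $q=0$. Then
\begin{equation}\label{eq:m}
1\le m:=\dim V\le(p+1)(17/\eta)^{p+1}.
\end{equation}

\begin{lemma}\label{lem:fiber}
If the pencil has margin $\eta$, then for every unit vector $v\in V$ there is $\omega\in\Omega$ such that
\[
x^*H(\omega)x\le-\tfrac\eta4\|x\|^2\qquad\mbox{for all }x\in\C v\oplus V^\perp .
\]
\end{lemma}
\begin{proof}
Suppose that this fails for some $v$. Set
\[
Q(\omega)=H(\omega)+\tfrac{3\eta}4\Id,\qquad
\Omega_0=\{\omega\in\Omega:\ \lambda_{q+1}(Q(\omega))\le0\}.
\]
We construct a function $w$ as in Lemma~\ref{lem:fix}, first on the compact set $\Omega_0$.

Let $\omega\in\Omega_0$, and let $\omega'\in{\cal N}$ satisfy $\|H(\omega)-H(\omega')\|\le\eta/8$. Then $\lambda_{q+1}(H(\omega'))\le-5\eta/8$, so the definition of $V$ gives
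\[
u^*H(\omega)u\le-\tfrac\eta2\|u\|^2\qquad\mbox{for all }u\in V^\perp .
\]
Thus $H(\omega)+\frac\eta4\Id$ is negative definite on $V^\perp$. Its quadratic form has a unique maximizer $x(\omega)$ on $v+V^\perp$, which depends continuously on $\omega\in\Omega_0$. By our assumption, the form is positive somewhere on $\C v\oplus V^\perp$, necessarily outside $V^\perp$. Hence the maximum is positive, and $x(\omega)^*Q(\omega)x(\omega)>0$ on $\Omega_0$.

By the Stone--Weierstrass theorem, there is a polynomial map $w_0:\R^p\to\C^n$ with $w_0^*Qw_0>0$ on $\Omega_0$. The same holds for $w=w_0+a$ if $a\in\C^n$ is small enough. In particular, $Q_+w\ne0$ on $\Omega_0$.

Outside $\Omega_0$, the matrix $Q_+(\omega)$ has rank at least $q+1$. The semialgebraic set
\[
\{(\omega,a)\in(\Omega\setminus\Omega_0)\times\C^n:\ Q_+(\omega)(w_0(\omega)+a)=0\}
\]
therefore has real dimension at most $p+2(n-q-1)<2n$. Its projection to $\C^n$ has empty interior. We can thus choose a small $a$ such that $Q_+w\ne0$ on all of $\Omega$.

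Lemma~\ref{lem:fix} now gives $x_0$ with $x_0^*H(\omega)x_0>-\frac{3\eta}4\|x_0\|^2$ for every $\omega$. This contradicts \eqref{eq:margin}.
\end{proof}

\subsection{Construction of the scaling}\label{sec:constr}

Let $\Sym^dV$ be the space of symmetric tensors in $V^{\otimes d}$, and put
\[
d=\lceil120\,m/\eta^2\rceil,\qquad k=\dim\Sym^dV=\binom{m+d-1}{d}.
\]
We identify $\Sym^dV$ with $\C^k$ and define
\begin{equation}\label{eq:W}
W=\Sym^{d+1}V\ \oplus\ \big(\Sym^dV\otimes V^\perp\big)\ \subset\ \C^k\otimes\C^n .
\end{equation}
Every $x$ lies in $\C v\oplus V^\perp$ for some unit vector $v\in V$, and then $v^{\otimes d}\otimes x\in W$. Hence $W$ is covering. The integration over tensor powers used below is familiar from the quantum de Finetti theorem \cite{CKMR07}.

\smallskip
{\em Proof of Theorem~\ref{th:any}.}
By Lemma~\ref{lem:fiber} and compactness, there is a measurable function $v\mapsto\omega(v)$ on the unit sphere of $V$, with finitely many values, such that
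\begin{equation}\label{eq:fifth}
x^*H(\omega(v))x\le-\tfrac\eta5\|x\|^2\qquad\mbox{on }\C v\oplus V^\perp .
\end{equation}
Let $dv$ be the uniform probability measure on this sphere. The unitary group of $V$ acts irreducibly on $\Sym^dV$, so Schur's lemma gives
\begin{equation}\label{eq:schur}
k\int v^{\otimes d}(v^{\otimes d})^*\,dv=\Id_k .
\end{equation}
Consequently,
\[
\wh H=k\int v^{\otimes d}(v^{\otimes d})^*\otimes H(\omega(v))\,dv
\]
is a combination of order $k$.

Let $f=f_1+f_2\in W$ be a unit vector, decomposed according to \eqref{eq:W}. Write
\[
f(v):=\big((v^{\otimes d})^*\otimes\Id_n\big)f=a(v)+b(v),\qquad
a(v)\in\C v\oplus V^\perp,\quad b(v)\in V\cap v^\perp .
\]
The component of $f(v)$ in $V$ is $f_1(v)$, and $v^*f_1(v)=(v^{\otimes(d+1)})^*f_1$. We apply \eqref{eq:schur} in degrees $d$ and $d+1$. Since $k/\dim\Sym^{d+1}V=(d+1)/(m+d)$, we obtain
\[
k\int\|f(v)\|^2dv=1,\qquad
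k\int\|b(v)\|^2dv=\frac{m-1}{m+d}\,\|f_1\|^2\le\frac{\eta^2}{120}.
\]
By \eqref{eq:fifth} and $\|H\|\le1$,
\[
f(v)^*H(\omega(v))f(v)\le-\tfrac\eta5\|a\|^2+2\|a\|\,\|b\|+\|b\|^2
\le-\tfrac\eta{10}\|a\|^2+\tfrac{11}\eta\|b\|^2 .
\]
Integration yields
\[
f^*\wh Hf\le-\frac\eta{10}\Big(1-\frac{\eta^2}{120}\Big)+\frac{11\eta}{120}<0 .
\]
Finally, $\log_2k\le m+d\le122\,m/\eta^2$, and \eqref{eq:m} gives the stated bound.
\endproof

\section{Structures with $2S+F\le5$}\label{sec:five}

For pencils with few parameters, the covering subspace can be taken to have codimension less than $k$. In view of \eqref{eq:dim}, the next result implies Theorem~\ref{th:A}(a).

\begin{theorem}\label{th:five}
Let $\dim\Omega\le4$ and $\eta\in(0,1]$. There is $k_0=k_0(\Omega,\eta)$, independent of $n$, with the following property. For every $k\ge k_0$, every pencil on $\Omega$ with margin $\eta$ has a combination $\wh H$ of order $k$ such that $\lambda_k(\wh H)<0$.
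\end{theorem}

If some $H(\omega)$ is negative definite, we take $\wh H=\Id_k\otimes H(\omega)$. In Sections~\ref{sec:top} and~\ref{sec:quant} we therefore assume that $p\le4$, that the pencil has margin $\eta$, and that
\begin{equation}\label{eq:nodef}
\lambda_1(H(\omega))\ge0\qquad\mbox{for all }\omega\in\Omega .
\end{equation}
This forces $n\ge2$ and $p\ge1$. On the set where $\lambda_2(H(\omega))<0$, the largest eigenvalue is simple, and its eigenspaces form a complex line bundle $L$.

\subsection{A topological obstruction}\label{sec:top}

Let $c=3\eta/4$ and
\[
K_j=\{\omega\in\Omega:\ \lambda_{j+1}(H(\omega))\le-c\},\qquad j=0,\ldots,n-1 .
\]
These sets are compact and semialgebraic. Cohomology is taken with rational coefficients. The proof of the next lemma follows the method of \cite{AL12}.

\begin{lemma}\label{lem:chern}
The first Chern class $c_1(L)\in H^2(K_1)$ is nonzero.
\end{lemma}
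\begin{proof}
Consider the compact semialgebraic set
\[
B=\{(\omega,[x])\in\Omega\times\C\PP^{n-1}:\ x^*H(\omega)x\le-c\|x\|^2\},
\]
and let $u\in H^2(B)$ be the pullback of the hyperplane class of $\C\PP^{n-1}$. By \eqref{eq:margin}, finitely many open sets $\{[x]:x^*H(\omega_l)x<-c\|x\|^2\}$ cover $\C\PP^{n-1}$. If $\{\chi_l\}$ is a subordinate partition of unity, then $[x]\mapsto(\sum_l\chi_l([x])\omega_l,[x])$ is a section of the projection $B\to\C\PP^{n-1}$. Hence
\begin{equation}\label{eq:top}
u^{n-1}\ne0\quad\mbox{in }H^{2n-2}(B).
\end{equation}

Let $\pi:B\to\Omega$ be the other projection, and let $Y_\omega$ be the sum of the eigenspaces of $H(\omega)$ with eigenvalues at most $-c$. Shrinking the component of $x$ orthogonal to $Y_\omega$ is a deformation retraction of $\pi^{-1}(\omega)$ onto the projective space $\PP(Y_\omega)$. Thus the cohomology of a fiber is spanned by powers of $u$, and $u^{n-1-j}$ is nonzero on the fiber exactly when $\omega\in K_j$.

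Since $\pi$ is proper, the stalks of the sheaves $R^b\pi_*\Q$ are the cohomology groups of the fibers. It follows that $u^{n-1-j}$ identifies $R^{2(n-1-j)}\pi_*\Q$ with the constant sheaf on $K_j$, extended by zero. The Leray spectral sequence of $\pi$ therefore has
\[
E_2^{a,\,2(n-1-j)}=H^a(K_j),
\]
and its odd rows vanish.

The terms of total degree $2n-2$ are the groups $H^{2j}(K_j)$. By \eqref{eq:nodef}, $K_0$ is empty. For $j\ge2$ the group vanishes, because a compact polyhedron embedded in $\R^4$ has no cohomology in degrees four and higher. Only the term $E_2^{2,2n-4}=H^2(K_1)$ remains. It receives no differential, since all higher rows vanish. We obtain a natural injection
\[
H^{2n-2}(B)\hookrightarrow H^2(K_1).
\]
The same argument applies to $B'=\pi^{-1}(K_1)$, and restriction from $B$ to $B'$ induces the identity on $H^2(K_1)$. Together with \eqref{eq:top}, this shows that $u^{n-1}\ne0$ on $B'$.

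Over $K_1$ we have $Y_\omega=L_\omega^\perp$, so $B'$ deformation retracts onto the projective bundle $\PP(L^\perp)$. Its cohomology satisfies the relation
\[
u^{n-1}+c_1(L^\perp)u^{n-2}+\cdots+c_{n-1}(L^\perp)=0 .
\]
The bundle $L\oplus L^\perp$ is trivial. If $c_1(L)$ were zero, all $c_i(L^\perp)$ with $i\ge1$ would vanish, and so would $u^{n-1}$. This is a contradiction.
\end{proof}

A nonzero class in $H^2$ is detected by a surface. For the bound on $k$ we need to choose this surface from a list that does not depend on the pencil.

\begin{lemma}\label{lem:surface}
There is a finite list, depending only on $\Omega$ and $\eta$, of compact connected Riemann surfaces $Z$ with smooth maps $\varphi:Z\to\Omega$, such that one of its members satisfies
\[
\lambda_2(H(\varphi(z)))\le-\eta/2\quad\mbox{for all }z\in Z,\qquad \deg\varphi^*L<0 .
\]
\end{lemma}
\begin{proof}
All pencils on $\Omega$ have a common Lipschitz constant $\Lambda$, since they are affine and bounded by one. Fix a triangulation of $\Omega$ with simplices of diameter at most $\rho=\eta/(8\Lambda)$.

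Every integral homology class of degree two is represented by a map from a closed oriented surface. For each subcomplex $T$, choose finitely many maps from connected closed oriented surfaces into $T$ whose classes span $H_2(T;\Q)$. Replace each map by a smooth map into $\Omega$ at uniform distance at most $\rho$, which is possible because $\Omega$ is convex. Include each surface with both orientations, and fix a complex structure for each orientation. This defines the list.

Given the pencil, let $T$ be the union of the closed simplices that meet $K_1$. At points of $\Omega$ within distance $\rho$ of $T$ we have $\lambda_2\le-c+2\Lambda\rho=-\eta/2$, so $L$ is defined there. By Lemma~\ref{lem:chern}, $c_1(L)$ is nonzero on $T\supset K_1$. It therefore has a nonzero value on one of the surfaces chosen for $T$. The linear homotopy to the smoothed map stays within distance $\rho$ of $T$ and preserves this value. For one of the two orientations the value is negative.
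\end{proof}

\subsection{From a surface to a single matrix}\label{sec:quant}

Each matrix $H(\varphi(z))$ has exactly one nonnegative eigenvalue. A direct sum of $k$ of them has $k$ such eigenvalues, which is one too many. We will instead compress the whole family to a space of holomorphic sections, as in Toeplitz quantization \cite{BMS94}. The negative degree then lowers the count. A similar change of rank underlies the invariants of almost commuting matrices in \cite{EL91}.

Fix a conformal metric on a compact connected Riemann surface $Z$ of genus $g$. For a Hermitian holomorphic line bundle ${\cal E}$ on $Z$, let $\Gamma({\cal E})$ be its space of holomorphic sections. Norms of sections are $L^2$ norms. We use the following classical facts. There are constants $\kappa_0,C_0>0$, depending only on $Z$ and its metric, such that whenever the curvature of ${\cal E}$ is at least $\kappa\ge\kappa_0$ times the area form,
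\begin{align}
\dim\Gamma({\cal E})&=\deg{\cal E}+1-g,\label{eq:RR}\\
\|s\|^2&\le\frac{C_0}{\kappa}\,\|\dbar s\|^2\qquad\mbox{for every smooth section }s\perp\Gamma({\cal E}).\label{eq:Hor}
\end{align}
The first is the Riemann--Roch theorem combined with the vanishing of $H^1(Z,{\cal E})$. The second is H\"ormander's $L^2$ estimate. See \cite[Chaps.~VI--VIII]{Dem12}.

\begin{lemma}\label{lem:quant}
Given $Z$ and $C,\theta>0$, there is a Hermitian holomorphic line bundle ${\cal A}$ on $Z$, with $k=\dim\Gamma({\cal A})\ge1$, such that the following holds for every $n$. Let $z\mapsto R(z)\in\C^{n\times n}$ be a smooth family of orthogonal projections of rank one. Assume that $\|dR\|\le C$ everywhere and that the line bundle ${\cal L}$ formed by their ranges has negative degree. Then there is a subspace $W\subset\Gamma({\cal A})\otimes\C^n$ of codimension at most $k-1$ such that
\[
\|Rf\|^2\le\theta\,\|f\|^2\qquad\mbox{for all }f\in W .
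\]
\end{lemma}
\begin{proof}
Equip ${\cal L}\subset Z\times\C^n$ with the induced metric and the unitary connection $s\mapsto R\,ds$. On a Riemann surface, the $(0,1)$ part of this connection defines a holomorphic structure on ${\cal L}$. The curvature is $R\,dR\wedge dR\,R$, which is bounded in terms of $C$ alone.

Let ${\cal A}$ be a high power of a fixed line bundle of positive curvature. The power can be chosen, depending only on $Z$, $C$, and $\theta$, so that $k\ge1$ and both ${\cal A}$ and ${\cal A}\otimes{\cal L}$ have curvature at least $\kappa=\max(\kappa_0,C_0C^2/\theta)$. By \eqref{eq:RR},
\[
\dim\Gamma({\cal A}\otimes{\cal L})=k+\deg{\cal L}\le k-1 .
\]
For $f\in\Gamma({\cal A})\otimes\C^n$, the product $Rf$ is a smooth section of ${\cal A}\otimes{\cal L}$. Hence
\[
W=\{f:\ Rf\perp\Gamma({\cal A}\otimes{\cal L})\}
\]
has codimension at most $k-1$. Since $f$ is holomorphic, the $\dbar$ operator of ${\cal A}\otimes{\cal L}$ maps $Rf$ to $R(\dbar R)f$, whose norm is at most $C\|f\|$. For $f\in W$, the estimate \eqref{eq:Hor} gives $\|Rf\|^2\le C_0C^2\kappa^{-1}\|f\|^2\le\theta\|f\|^2$.
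\end{proof}

\smallskip
{\em Proof of Theorem~\ref{th:five}.}
Take $\varphi:Z\to\Omega$ from Lemma~\ref{lem:surface}, and let $R(z)$ be the spectral projection for the largest eigenvalue of $H(\varphi(z))$. This eigenvalue is separated from the others by at least $\eta/2$. Hence $R$ is smooth, and first order perturbation theory gives $\|dR\|\le C$ with a constant depending only on $\Omega$, $\eta$, and $\varphi$. Moreover,
\begin{equation}\label{eq:HR}
H(\varphi(z))\preceq R(z)-\tfrac\eta2\big(\Id-R(z)\big)\preceq2R(z)-\tfrac\eta2\Id .
\end{equation}

Apply Lemma~\ref{lem:quant} with $\theta=\eta/8$, and identify $\Gamma({\cal A})$ isometrically with $\C^k$. Define $\wh H$ by
\[
f^*\wh Hf=\int_Z\big\langle f(z),H(\varphi(z))f(z)\big\rangle,\qquad f\in\Gamma({\cal A})\otimes\C^n .
\]
To see that this is a combination, use barycentric coordinates in the triangulation of $\Omega$ to write $\varphi(z)=\sum_l\beta_l(z)\omega_l$, with $\beta_l\ge0$ and $\sum_l\beta_l=1$. Then $\wh H=\sum_lE_l\otimes H(\omega_l)$, where $E_l$ is the matrix of the form $s\mapsto\int_Z\beta_l|s|^2$ on $\Gamma({\cal A})$.

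For $f\in W$, \eqref{eq:HR} gives
\[
f^*\wh Hf\le2\|Rf\|^2-\tfrac\eta2\|f\|^2\le-\tfrac\eta4\|f\|^2 .
\]
Thus $\wh H$ has at most $k-1$ nonnegative eigenvalues. Since the list in Lemma~\ref{lem:surface} is finite, $k$ is bounded by some $k_0(\Omega,\eta)$. Finally, forming the direct sum with one matrix $H(\varphi(z))$ increases both the order of the combination and the number of nonnegative eigenvalues by one. The conclusion therefore holds for every order at least $k_0$.
\endproof

\subsection{Counterexamples for $2S+F\ge6$}

We now prove Theorem~\ref{th:A}(c). The quadratic conditions of Lemma~\ref{lem:forms} will have no scalar solution, by the rank argument of \cite[Counterexample~1]{Tr20}. They will, however, have a solution in $2\times2$ matrices, and an eigenvalue count cannot distinguish such a solution from a scalar one.

\smallskip
{\em Proof of Theorem~\ref{th:A}{\rm(c)}.}
First suppose that $2S+F=6$ and that all blocks have size one, so that $n=6-S$. Let $a_1,\ldots,a_n\in\R^3$ be the first $n$ vectors of the list
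\[
e_1,\quad e_2,\quad e_3,\quad\frac{e_1+e_3}{\sqrt2},\quad\frac{e_2+e_3}{\sqrt2},\quad\frac{e_1+e_2}{\sqrt2}.
\]
Indices are read modulo $n$. Note that $a_j\perp a_{j+1}$ for $1\le j\le S$. Let $A$ be the $n\times3$ matrix with rows $a_j^{\rm T}$, and let $\Pi$ be the orthogonal projection onto its range in $\C^n$. Define $M$ by
\[
(Mx)_j=\gamma_j(\Pi x)_{j+1},\qquad \gamma_j=\iu\ \mbox{ for }j\le S,\qquad\gamma_j=1\ \mbox{ for }j>S .
\]

Suppose that $\mu_\BP(M)\ge1$. Then $x=\Delta Mx$ for some $x\ne0$ and $\Delta\in\BP$ with $\|\Delta\|\le1$. Since $\|Mx\|=\|\Pi x\|$, we must have $x=Aw$ for some $w\in\C^3$, and $|x_j|=|x_{j+1}|$ for all $j$. The first $S$ blocks of $\Delta$ are real, so ${\rm Re}(\overline x_jx_{j+1})=0$ for $j\le S$. The real symmetric matrix $C={\rm Re}(ww^*)$ thus satisfies, for some $\alpha>0$,
\[
a_j^{\rm T}Ca_j=\alpha\quad(1\le j\le n),\qquad a_j^{\rm T}Ca_{j+1}=0\quad(1\le j\le S).
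\]
For each of $S=0,1,2,3$, these six equations force $C=\alpha\Id_3$. But $C$ has rank at most two. Hence $\mu_\BP(M)<1$.

Next, put $X_j=X(a_j)$ as in \eqref{eq:pauli} and $Y_j=\gamma_jX_{j+1}$. Stack these blocks into $2n\times2$ matrices $X$ and $Y$. Since $X(a)$ is linear in $a$, we have $(\Pi\otimes\Id_2)X=X$ and therefore $(M\otimes\Id_2)X=Y$. By \eqref{eq:pauli},
\[
X_j^*X_j=Y_j^*Y_j=\Id_2\quad(1\le j\le n),\qquad X_j^*Y_j=Y_j^*X_j\quad(1\le j\le S).
\]
For $t=1$, it follows that $X^*(H(P,G)\otimes\Id_2)X=0$ for every multiplier. For a scaling of order $k$, the form $\wh H\otimes\Id_2$ consequently vanishes on the range of $\Id_k\otimes X$, which has dimension $2k$. Hence
\[
\lambda_k(\wh H)=\lambda_{2k}(\wh H\otimes\Id_2)\ge0 .
\]

In general, a pair $(S,F)$ with $2S+F\ge6$ is componentwise at least one of $(0,6)$, $(1,4)$, $(2,2)$, $(3,0)$. Place the corresponding example on one coordinate from each of the selected blocks, and extend $M$ and $X$ by zeros. Both arguments are unchanged.
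\endproof

\section{Complex full blocks}\label{sec:complex}

In this section $S=0$. We show that a relative distance between $\mu_\BP(M)$ and $t$ yields a margin that does not depend on $M$ or $n$.

\subsection{A uniform margin}

The first lemma follows from standard Gaussian rounding; compare \cite{LSTZ07}. Its constant is not optimized.

\begin{lemma}\label{lem:round}
We have $\nu_1(M)\le4F\mu_\BP(M)$.
\end{lemma}
\begin{proof}
Let $0<t<\nu_1(M)$. No convex combination of the matrices $M^*\Pi_jM-t^2\Pi_j$ is negative definite. By the minimax theorem, there is $C\succeq0$ of trace one whose inner product with each of them is nonnegative. Let $x$ be a circular complex Gaussian vector with covariance $C$, and let $y=Mx$. The expectations $\alpha_j$ of $\|x_j\|^2$ and $\beta_j$ of $\|y_j\|^2$ satisfy $\beta_j\ge t^2\alpha_j$.

If $\alpha_j=0$, then $x_j=0$ almost surely. Otherwise, Markov's inequality and the bound ${\mathbb E}\exp(-s\|y_j\|^2)\le(1+s\beta_j)^{-1}$, with $s=4F/\beta_j$, give
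\[
{\rm Prob}\big(\|x_j\|^2>4F\alpha_j\big)\le\frac1{4F},\qquad
{\rm Prob}\Big(\|y_j\|^2<\frac{\beta_j}{4F}\Big)\le\frac{\rm e}{4F}.
\]
Since $(1+{\rm e})/4<1$, some $x\ne0$ satisfies $\|y_j\|\ge t\|x_j\|/(4F)$ for all $j$. Thus $\mu_\BP(M)\ge t/(4F)$.
\end{proof}

\begin{lemma}\label{lem:margin}
Suppose that $\mu_\BP(M)\le1$, $\|M\|\le5F$, and $t=1+\eps$ with $0<\eps\le1$. Then
\begin{equation}\label{eq:simplex}
H(\omega)=\frac1{25F^2}\sum_{j=1}^F\omega_j\big(M^*\Pi_jM-t^2\Pi_j\big),\qquad\omega_j\ge0,\quad\sum_j\omega_j=1,
\end{equation}
is a pencil with the margin $\eta$ given in \eqref{eq:kbound}.
\end{lemma}
\begin{proof}
The matrix $H(\omega)$ is a difference of two positive semidefinite matrices of norm at most one, so $\|H(\omega)\|\le1$. Let $\theta=\eps/(15F^{3/2})$, so that $\eta=\theta^{2F}$. If \eqref{eq:margin} fails, there is a unit vector $x$ with
\[
\|(Mx)_j\|\ge t\|x_j\|-5F\theta^F\qquad\mbox{for all }j .
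\]
We remove the small blocks of $x$. Put $\tau_l=\theta^l/\sqrt F$. At least one block has norm at least $\tau_0$. Hence one of the $F$ intervals $[\tau_{l+1},\tau_l)$, $0\le l\le F-1$, contains none of the numbers $\|x_j\|$. For this $l$, let $x'\ne0$ be obtained from $x$ by setting to zero all blocks of norm less than $\tau_l$. Then
\[
\|M(x-x')\|\le5F^{3/2}\theta\tau_l=\tfrac\eps3\tau_l,\qquad
5F\theta^F=\tfrac\eps3\tau_{F-1}\le\tfrac\eps3\tau_l .
\]
It follows that $\|(Mx')_j\|\ge(1+\eps/3)\|x'_j\|$ for each retained block. The same inequality is trivial for the other blocks. This contradicts $\mu_\BP(M)\le1$.
\end{proof}

\smallskip
{\em Proof of Theorems~\ref{th:A}{\rm(b)} and~\ref{th:B}{\rm(b)}.}
Let $0<\eps\le1$, $t>0$, and $(1+\eps)\mu_\BP(M)\le t$. By homogeneity, we may assume that $t=1+\eps$ and $\mu_\BP(M)\le1$. By Lemma~\ref{lem:round}, there is a positive definite $D=\sum_jd_j\Pi_j$ with $\|DMD^{-1}\|\le5F$. Replacing $M$ by $DMD^{-1}$ preserves the SSV. Scalings for the two matrices correspond to each other under congruence with $\Id_k\otimes D$, and this matrix and its inverse map covering subspaces to covering subspaces. We may therefore assume $\|M\|\le5F$, and Lemma~\ref{lem:margin} applies.

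Theorem~\ref{th:any}, with $p=F-1$, now gives \eqref{eq:kbound}. If $F\le5$, Theorem~\ref{th:five} and \eqref{eq:sylv} give $\nu_k(M)<t$ for all $k\ge k_0(\eps)$. In both cases the combination provides $\wh P\succeq0$. Adding a small multiple of the identity makes $\wh P$ definite and preserves the strict inequalities. For Theorem~\ref{th:A}(b), take $t=(1+\eps)\mu_\BP(M)$, or let $t\to0$ if $\mu_\BP(M)=0$.
\endproof

\begin{remark}\rm
Theorem~\ref{th:B}(b) says that the small gain condition becomes nearly lossless for a bounded number of copies of $\Delta$. Suppose that $\wh H$ is negative definite on a covering subspace $W$. Let $\wh D=\wh P^{1/2}$, and let $K$ be $\wh D\wh M\wh D^{-1}$ multiplied on the right by the orthogonal projection onto $\wh DW$. Then $\|K\|<t$. If $x=\Delta Mx$ and $\xi\otimes x\in W$, the vector $\wh D(\xi\otimes x)$ is fixed by $(\Id_k\otimes\Delta)K$. Hence, for all $\Delta\in\BP$,
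\[
\det(\Id-M\Delta)=0\quad\Longrightarrow\quad\det\big(\Id-K(\Id_k\otimes\Delta)\big)=0 .
\]
Contractive representations of this kind are obtained in \cite{GKVW16} from a Positivstellensatz. Here the number of copies is bounded independently of $M$ and of the block sizes.
\end{remark}

\subsection{A combination with the gradient system}

Let $\beta>0$ be a lower bound for $\mu_\BP(M)$, obtained for instance from a stationary point of the gradient system in \cite{GRK17}, and let $0<\eps\le1$. The constructions above give the following finite test.
\begin{enumerate}
\item Replace $M$ by $M/\beta$. If $\nu_1(M)>4F$, then Lemma~\ref{lem:round} shows that the lower bound is not exact. Otherwise, scale $M$ so that $\|M\|\le5F$.
\item For the pencil \eqref{eq:simplex}, with $t=1+\eps$ and $\eta$ from \eqref{eq:kbound}, form the subspace $V$ of Section~\ref{sec:red} and the subspace $W$ in \eqref{eq:W}. Let the columns of $B$ be a basis of $W$.
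\item Test the feasibility of the LMI
\[
B^*\Big(\sum_{j=1}^FP_j\otimes\big(M^*\Pi_jM-t^2\Pi_j\big)\Big)B\prec0,\qquad P_1,\ldots,P_F\succ0 .
\]
\end{enumerate}
If the LMI is feasible, Lemma~\ref{lem:sound} shows that the SSV of the original matrix lies in $[\beta,(1+\eps)\beta)$. If it is infeasible, Lemma~\ref{lem:margin} and the proof of Theorem~\ref{th:any} show that the SSV is strictly larger than $\beta$. Thus a stationary point is globally optimal if and only if it passes the test for every $\eps\in(0,1]$. The LMI has $Fk^2$ real unknowns, a number bounded independently of $n$. The conclusion in the feasible case remains valid for any smaller nonzero $V$ and any smaller $d$, because \eqref{eq:W} is always covering.

\section*{Conclusions}

Joint scalings of several copies of a matrix remove the gap between the structured singular value and its scaling bound. For nonrepeated real scalars and complex full blocks, one eigenvalue of the scaled copies gives a lossless test exactly when $2S+F\le5$. For any number of complex full blocks, an LMI whose order is at most linear in the size of the matrix reaches any prescribed relative accuracy. The true growth of the number of copies with $F$ and $1/\eps$ remains open, as does the efficient minimization of the $k$th singular value for small $k$.

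\end{document}
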